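# Asymptotically Lossless Treatment Effect Inference from Private Aggregated Data: Trading Privacy Budget for Extra Users in Smooth Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uplift models can be learned from one differentially private release of noisy sums. We ask when such a release can replace the individual data for every statistical purpose. A release computed on $n+m$ users, with $m\le n$, is called lossless if one can simulate from it $n$ records whose joint law is within $o(1)$ in total variation of a real sample. Records consist of features in $[0,1]^d$, a binary treatment and a binary outcome, and their log-density lies in a known Hölder ball of smoothness $s>d/2$. For $s\ne d$, we prove that a lossless $\epsilon$-private release exists if and only if $\epsilon/\epsilon^*\to\infty$, where

$$\epsilon^*=n^{-\frac{2s-d}{4s}}\,\max\Big\{\frac mn,\ n^{-\frac{d}{4s+2d}}\Big\}^{-\frac{(s-d)_+}{2s}} .$$

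The threshold is attained by a single non-adaptive release of Laplace-noised sums. No mechanism with access to individual records has a lower threshold, even under $(\epsilon,n^{-2})$-privacy and even for randomized trials with uniform features. When $s=d$, our bounds differ by a factor $\log^{5/4}n$.

## KEYWORDS

Uplift Modeling, Differential Privacy, Aggregated Data, Le Cam Deficiency, Synthetic Data

## 1 INTRODUCTION

### 1.1 Motivations

Betlei et al. [1] introduced $\epsilon$-ADUM, which estimates an uplift function from noisy sums and counts over a partition of the feature space. They bound its mean squared error (PEHE). They also observe that, under strong privacy, it beats private learners that see individual records.

This raises a broader question: can the individual data be given up altogether? A bound on one metric does not settle it. The same trial also serves to rank users, build confidence bands and test hypotheses, and these uses are often unknown when the report is released.

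We therefore require that the report can simulate the trial itself. A practitioner has two resources for this, the privacy budget and the number of users enrolled. We determine how the two can be exchanged in smooth models.

### 1.2 Related Work

*1.2.1 Learning from aggregated data.* Chen et al. [3] show that suitably chosen aggregates preserve the gradients of certain additive models. Asi et al. [4] prove lower bounds for private selection from noisy aggregates. Like [1], these works concern a specified task.

*1.2.2 Comparison of experiments.* Our criterion is Le Cam's deficiency [5]. Nonparametric equivalence theory goes back to Brown and Low [6] and Nussbaum [7]. From that literature we borrow Poissonization and the exchange of pilot estimates between two half-samples. Conditional resampling given a sufficient statistic also underlies sample amplification [8], where a $D$-dimensional model typically gains $n/\sqrt D$ records for free. That scale reappears in our threshold. Issartel and Roueff [9] adapt deficiency to local privacy.

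*1.2.3 Private synthetic data.* Noisy histograms and their hierarchical or smooth variants give convergence rates in fixed metrics [10, 11, 12]. In fixed-dimensional parametric models, Smith [13] shows that privacy is compatible with efficiency, and Awan and Cai [14] study synthetic samples whose joint law approaches the true one. Private sampling [15] was extended to several outputs by Cheu and Nayak [16] for finite and Gaussian families, and joint accuracy for Gaussian families is studied in [17]. These are the closest works we know. Our model is infinite-dimensional, and we resolve differences between input and output sizes that are of smaller order than $n$.

*1.2.4 Limits of differential privacy.* Our lower bounds use the coupling argument of Karwa and Vadhan [18], the reconstruction viewpoint of Dinur and Nissim [19], and a max-information bound in the manner of Rogers et al. [20]. We prove the versions we need.

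### 1.3 Our contributions

The following hold in the smooth binary-outcome model of Section 2.1, with $s>d/2$ and $m\le n$.

1. We give a one-shot report of Laplace-noised sums that is lossless when $\epsilon\gg\epsilon^*$. At $s=d$ it needs an additional factor $\log^{5/4}n$.
2. We show that no $(\epsilon,n^{-2})$-private mechanism is lossless when $\epsilon=O(\epsilon^*)$. For $s\neq d$, aggregation and non-adaptivity therefore leave the threshold unchanged.
3. We identify a change of regime at $s=d$. Below it, extra users do not lower the threshold. Above it, a vanishing fraction of extra users lowers the threshold by a power of $n$.

## 2 MULTISCALE REPORTS AND THEIR BUDGET–USERS TRADE-OFF

### 2.1 Preliminaries

*2.1.1 Variables and data.* A record is $Z=(X,T,Y)\in[0,1]^d\times\{0,1\}^2$, and $\mu$ is the uniform probability on this space. Fix $s>d/2$ and $B>0$, and put $r=\lceil s\rceil-1$. The $C^s$ norm bounds the derivatives up to order $r$ and the $(s-r)$-Hölder constants of those of order $r$.

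The model $\mathcal F$ consists of the $\mu$-densities $f$ with $\|\log f(\cdot,t,y)\|_{C^s}\le B$ for all $t,y$. Thus the feature density, the propensity score and both response functions are unknown. In the submodel $\mathcal F_{\rm RCT}$, $X$ is uniform, $T$ is an independent fair coin, and the control response is $1/2$. Only the uplift is then unknown.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s,d,B$ unless stated otherwise. We write $|\cdot|$ for the Euclidean norm and set

$$D=n^{d/(2s+d)},\qquad\text{so that}\quad D^{-s/d}=\sqrt{D/n}.$$

*2.1.2 Privacy and losslessness.* A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(\mathcal D)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(\tilde{\mathcal D})\in E)+\delta$ for all events $E$ and all datasets differing in one record. It is $\epsilon$-DP if $\delta=0$ [2].

For a mechanism acting on $n+m$ i.i.d. records, define

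$$\Delta_n(\mathcal M)=\inf_{\mathcal K}\ \sup_{f\in\mathcal F}\ \mathrm{TV}\big(\mathcal K\mathcal M P_f^{\,n+m},\ P_f^{\,n}\big),$$

where $\mathcal K$ ranges over randomized maps, called decoders. A sequence of mechanisms is *lossless* if $\Delta_n\to0$. In that case, any procedure on $n$ raw records can be run on the decoded report, and the law of its output changes by $o(1)$ in total variation. This preserves, for example, the coverage of a confidence band and the limit law of the normalized squared error of an uplift model.

*2.1.3 Space partitioning.* Level $l$ cuts $[0,1]^d$ into $p_l=2^{ld}$ dyadic cubes. Let $V_l\subset L^2(\mu)$ consist of the functions that, for each $(t,y)$, are polynomials of degree at most $r$ on each cube. Let $P_l$ be the orthogonal projection on $V_l$. Define $l_0$ by $p_{l_0}\le D<p_{l_0+1}$.

Rescale fixed orthonormal bases of $V_0$ and $V_1\ominus V_0$ to each cube, as in [21]. This gives orthonormal bases $(e_j)_{j\in J_{l_0}}$ of $V_{l_0}$ and $(e_j)_{j\in J_l}$ of $V_l\ominus V_{l-1}$ for $l>l_0$. For $j\in J_l$ and every $z$,

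$$|J_l|\lesssim p_l,\qquad \int|e_j|\,d\mu\lesssim p_l^{-1/2},\qquad \sum_{i\in J_l}|e_i(z)|\le C_1\sqrt{p_l}.\tag{1}$$

Call $w$ *regular* if its $C^s$ norm on each cube of level $l_0$ is $O(1)$. We have $\|P_lw\|_\infty\lesssim\|w\|_\infty$ for every $w$. By Taylor's formula,

$$\|w-P_lw\|_\infty\lesssim p_l^{-s/d}\qquad(w\text{ regular},\ l\ge l_0).\tag{2}$$

### 2.2 The multiscale report: definition and algorithm

Put $\nu=n/2-\sqrt n\log n$ and $\nu'=m/4$.

> **Algorithm 1.** Parameters: levels $l_0\le l^*\le L$ and budgets $(\epsilon_l)_{l_0\le l\le L}$.
>
> 1. Independently of the data, form four disjoint groups: two *main* groups of $\lfloor n/2\rfloor$ users and two *extra* groups of $\lfloor m/2\rfloor$ users.
> 2. Keep the first Poisson$(\nu)$ users of each main group and the first Poisson$(\nu')$ users of each extra group. If a draw exceeds the group size, keep the whole group.
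> 3. For each main group and $l_0\le l\le L$, and for each extra group and $l_0\le l<l^*$, release
> $$\sum_{i\text{ kept}}e_j(Z_i)+\mathrm{Lap}\big(2C_1\sqrt{p_l}/\epsilon_l\big),\qquad j\in J_l .$$

Each user belongs to at most one group. By (1), the report is $(\sum_l\epsilon_l)$-DP. All queries are fixed in advance.

### 2.3 The budget–users trade-off

Set

$$\epsilon_\circ=n^{-\frac{2s-d}{4s}},\qquad \kappa=\max\{m/n,\ D^{-1/2}\},\qquad \epsilon^*=\epsilon_\circ\,\kappa^{-\frac{(s-d)_+}{2s}} .$$

**Theorem 1.** *Fix $d\ge1$, $s>d/2$ and $B>0$. Let $0\le m\le n$ and $0<\epsilon\le1$ depend on $n$.*

*(a) Suppose that $\epsilon/\epsilon^*\to\infty$, and if $s=d$ that $\epsilon/(\epsilon^*\log^{5/4}n)\to\infty$. Then Algorithm 1, with the parameters of Section 3.2, is $\epsilon$-DP for large $n$ and is lossless.*

*(b) If $\epsilon=O(\epsilon^*)$, every sequence of $(\epsilon,n^{-2})$-DP mechanisms has $\liminf\Delta_n>0$. If $\epsilon=o(\epsilon^*)$, it has $\Delta_n\to1$. Both statements also hold along subsequences, and with $\mathcal F_{\rm RCT}$ in place of $\mathcal F$.*

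Solving for $m$ gives the number of extra users needed. Let $\epsilon_\bullet=n^{-(4s-d)/(8s+4d)}$, which is $\epsilon^*$ at $m=0$ when $s>d$.

**Corollary 1.** *In the setting of Theorem 1:*

- *If $\epsilon=O(\epsilon_\circ)$, no $m\le n$ allows a lossless release.*
- *If $s<d$ and $\epsilon\gg\epsilon_\circ$, or if $s>d$ and $\epsilon\gg\epsilon_\bullet$, then $m=0$ suffices.*
- *If $s>d$ and $\epsilon_\circ\ll\epsilon=O(\epsilon_\bullet)$, a lossless release exists if and only if*
$$m\ \gg\ n\,(\epsilon_\circ/\epsilon)^{2s/(s-d)} .$$

### 2.4 Insights

The following heuristic explains the exponents and is not used in the proofs. With $p$ cells, the ratio of privacy variance to sampling variance is $p/(n\epsilon^2)$. Extra users offset an amount $m/n$ of this ratio. What remains multiplies the signal that a pilot estimate cannot learn, whose size is $\min\{\sqrt p,\sqrt n\,p^{-s/d}\}$.

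For $s<d$, the worst scale is $p\asymp n\epsilon^2$. For $s>d$, it is $p\asymp\max\{D,m\epsilon^2\}$. Requiring a small product at that scale gives $\epsilon^*$.

## 3 ATTAINING THE THRESHOLD

The decoder resamples the data from their conditional law under a pilot density. This would be exact if the privacy noise were exponentially tilted by the unknown parameter. At coarse levels, the extra users supply the missing tilt. At fine levels, sampling noise hides its absence.

### 3.1 Three lemmas

Write $\mathrm{PP}(g)$ for the Poisson process with intensity $g\,d\mu$. We use three standard facts.

- $\mathrm{TV}(\mathrm{PP}(g),\mathrm{PP}(g'))^2\le\int(\sqrt g-\sqrt{g'})^2d\mu$.
- Mecke's formula [22]: if $N\sim\mathrm{PP}(g)$, then $\mathbb E\sum_{z\in N}F(z,N)=\int\mathbb E F(z,N+\delta_z)\,g(z)\,d\mu(z)$.
- For a standard Gaussian vector $\hat G$, put $\mathcal E(x)=\exp(x\cdot\hat G-|x|^2/2)$. Then $\mathbb EF(\hat G+x)=\mathbb E[F(\hat G)\mathcal E(x)]$. The Hermite components of degree $i$ contribute $(x\cdot x')^i/i!$ to $\mathbb E[\mathcal E(x)\mathcal E(x')]=e^{x\cdot x'}$.

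**Lemma 1 (sampling noise hides shifts).** *Let $e=(e_j)$ be a finite orthonormal system in $L^2(\mu)$, and let $g\ge c>0$ be bounded. Let $N\sim\mathrm{PP}(\nu g)$, $S=\nu^{-1/2}\sum_{z\in N}e(z)$, and let $G\sim\mathcal N(0,\mathrm{diag}(\eta_j))$ be independent of $N$. If $\sum_je_j(z)^2(\eta_j^{-1}+\eta_j^{-2})\le\nu$ for all $z$, then for every vector $v$,*

$$\mathrm{TV}(S+G,\ S+G+v)\le(1+c^{-1/2})\,|v| .$$

*Proof.* Put $R=S+G$ and $\hat G_j=G_j/\sqrt{\eta_j}$, and let $|F|\le1$. The derivative of $\mathbb EF(R+\tau v)$ at $\tau=0$ is $\mathbb E[F(R)A]$, where $A=\sum_jv_j\hat G_j/\sqrt{\eta_j}$. Since $F$ may be translated, it suffices to bound this derivative.

Let $w=v\cdot e$ and $x_z=(e_j(z)/\sqrt{\nu\eta_j})_j$. Define

$$I=\nu^{-1/2}\sum_{z\in N}\frac{w(z)}{g(z)}-\sqrt\nu\int w\,d\mu .$$

Then $\mathbb EI^2=\int w^2/g\,d\mu\le|v|^2/c$. By Mecke's formula and the Gaussian identity,

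$$\mathbb E[F(R)I]=\mathbb E\Big[F(R)\sqrt\nu\int w(z)\big(\mathcal E(x_z)-1\big)d\mu(z)\Big]=\mathbb E[F(R)(A+Q)],$$

where $Q=\sqrt\nu\int w(z)(\mathcal E(x_z)-1-x_z\cdot\hat G)\,d\mu(z)$. The second equality uses orthonormality.

Put $k(z,z')=x_z\cdot x_{z'}$. As $|k|\le1$, we have $|e^k-1-k|\le k^2$. Hence

$$\mathbb EQ^2=\nu\iint w(z)w(z')(e^k-1-k)\le\nu\iint w(z)^2k^2=\int w(z)^2\sum_j\frac{e_j(z)^2}{\nu\eta_j^2}\,d\mu\le|v|^2 .$$

Therefore $|\mathbb E[F(R)A]|\le\|I\|_2+\|Q\|_2\le(1+c^{-1/2})|v|$. ∎

**Lemma 2 (smoothed normal approximation).** *Let $N$ be a Poisson process with finite intensity measure $\Pi$, and let $x(z)$ be vectors with $\sup|x|\le1$. Put $S=\sum_{z\in N}x(z)-\int x\,d\Pi$ and $\Sigma=\int xx^\top d\Pi$. For an independent standard Gaussian $\hat G$,*

$$\mathrm{TV}\big(S+\hat G,\ \mathcal N(0,\mathrm{Id}+\Sigma)\big)\le\|\Sigma\|_{\rm HS}\,\sup|x| .$$

*Proof.* Let $R_\tau$ be the sum of three independent terms: the centered sum for intensity $\tau\Pi$, a vector $\mathcal N(0,(1-\tau)\Sigma)$, and $\hat G$. Let $|F|\le1$. Applying the Poisson and Gaussian generators to the smoothing of $F$ by $\hat G$ gives

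$$\frac d{d\tau}\mathbb EF(R_\tau)=\mathbb E\Big[F(R_\tau)\int\Big(\mathcal E(x)-1-x\cdot\hat G-\tfrac12\big((x\cdot\hat G)^2-|x|^2\big)\Big)d\Pi\Big].$$

With $k=x(z)\cdot x(z')$, the inner integral has second moment

$$\iint(e^k-1-k-k^2/2)\le\iint|k|^3\le\sup|x|^2\,\|\Sigma\|_{\rm HS}^2 .$$

Integrate over $\tau\in[0,1]$. ∎

For $H\ge1$, let $U'(x)=\max(-1,\min(1,x/H))$. Let $q_\tau$ be the density proportional to $e^{\tau x-U(x)}$. We call $q_0$ the Huber law with parameter $H$.

**Lemma 3 (completing Laplace noise).** *Adding suitable independent noise to a standard Laplace variable gives the law $q_0$. Moreover, for $|\tau|\le1/2$ there is a coupling of $X_0\sim q_0$ and $X_\tau\sim q_\tau$ such that*

$$\mathbb E(X_\tau-X_0-H\tau)^2\le C\tau^2e^{-cH},$$

*with absolute constants $C,c>0$.*

*Proof.* The function $q_0-q_0''=(1-U'^2+U'')q_0$ is a probability density. Its Fourier transform is $(1+\omega^2)\hat q_0(\omega)$, so its convolution with the Laplace density is $q_0$.

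Couple all the $X_\tau$ through their quantiles. Differentiating the distribution function gives

$$\frac{dX_\tau}{d\tau}=\frac1{q_\tau(X_\tau)}\int_{X_\tau}^\infty(y-\mathbb EX_\tau)\,q_\tau(y)\,dy .$$

Put $\psi(y)=y-HU'(y)$. Since $(U'-\tau)q_\tau=-q_\tau'$, this derivative equals $H+w(X_\tau)$, where

$$w(x)=q_\tau(x)^{-1}\int_x^\infty\big(\psi-\mathbb E\psi(X_\tau)\big)q_\tau .$$

The function $w$ grows at most linearly. If $W'=w$, integration by parts gives $\mathbb Ew^2=\mathrm{Cov}(\psi,W)$ under $q_\tau$. For a log-concave variable $X$ on the line, $\mathrm{Var}\,W(X)\le12\,\mathrm{Var}(X)\,\mathbb EW'(X)^2$ [23]. Therefore $\mathbb Ew^2\le12\,\mathrm{Var}(X_\tau)\,\mathbb E\psi^2$.

On $[-H,H]$, we have $\psi=0$, and $q_\tau$ is proportional to the $\mathcal N(H\tau,H)$ density. Outside this interval, $q_\tau$ decays at rate at least $1/2$. Hence $\mathrm{Var}(X_\tau)\lesssim H$ and $\mathbb E\psi^2\lesssim e^{-H/8}$. Integrating in $\tau$ concludes the proof. ∎

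### 3.2 Choice of parameters

Let $\lambda=\min\{\log n,\sqrt{\epsilon/\epsilon^*}\}$. When $s=d$, replace $\epsilon^*$ by $\epsilon^*\log^{5/4}n$ here and in (3) below. Then $\lambda\to\infty$. Put $A_l=\sqrt n\,p_l^{-s/d}$, and let $L$ be the first level with $A_L\le1/\lambda$. Thus $p_L\asymp(\lambda^2n)^{d/(2s)}$.

If $s\le d$, take $l^*=l_0$. If $s>d$, let $l^*$ be the largest $l\ge l_0$ with $p_l\le(m/\sqrt n)^{d/s}$, or $l_0$ if there is none. Write $p^*=p_{l^*}$. For $s>d$ we have $p^*\asymp(\kappa\sqrt n)^{d/s}$ and $A_{l^*}\asymp1/\kappa$. Whenever $l^*>l_0$, we have $\kappa\asymp m/n$.

For $l^*\le l\le L$, define

$$\eta_l=b_l^2=\frac{\omega_l}{\lambda A_l},\qquad \omega_l=\begin{cases}(1+L-l)^{-1}&s<d,\\ (\log n)^{-1/2}&s=d,\\ (1+l-l^*)^{-1}&s>d.\end{cases}$$

Note that $\sum\omega_l^2\lesssim1$. For $l<l^*$, define

$$\eta_l=\eta:=\eta_{l^*}\asymp\kappa/\lambda,\qquad b_l^2=\eta\sqrt{p_l/p^*}.$$

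Finally put $H_l=\eta_l/b_l^2\ge1$ and $\epsilon_l=2C_1\sqrt{p_l}/(b_l\sqrt\nu)$. After division by $\sqrt\nu$, the Laplace noise at level $l$ has scale $b_l$. These choices satisfy

$$\sum_l\epsilon_l\lesssim\lambda\epsilon^*,\qquad \eta_l\lesssim1,\qquad \sum_l\frac{p_l}{n\eta_l^2}\to0,\qquad \frac{Db_l^2}{p_l}\lesssim D^{-d/(4s)} .\tag{3}$$

*Budget.* For $l\ge l^*$ we have $\epsilon_l^2\asymp\lambda p_l^{1-s/d}/(\omega_l\sqrt n)$.

- If $s<d$, the sum is of the order of its term at $L$, which is $\lambda^{d/(2s)}\epsilon^*$.
- If $s>d$, the terms decay geometrically on both sides of $l^*$, and $\epsilon_{l^*}\asymp\sqrt\lambda\,\epsilon^*$.
- If $s=d$, there are $O(\log n)$ terms of order $\sqrt\lambda\,n^{-1/4}\log^{1/4}n$.

Since $\lambda\epsilon^*=o(\epsilon)$, the report is $\epsilon$-DP for large $n$.

*Second and third bounds.* The second follows from $A_l\gtrsim1/\lambda$. For $l\ge l^*$, the summand in the third is $\lambda^2p_l^{1-2s/d}/\omega_l^2\lesssim D^{1-2s/d}\log^4n$. Coarser levels contribute less, and $s>d/2$.

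*Last bound.* For $l\ge l^*$, the ratio $b_l^2/p_l$ is $O(D^{-3/2})$ if $s\le d$. If $s>d$, it is $O(1/p_L)=O(D^{-1-d/(2s)})$. For $l<l^*$,

$$Db_l^2/p_l\lesssim\kappa\sqrt{D/p^*}\asymp\kappa^{1-d/(2s)}D^{-d/(4s)} .$$

The Poisson draws in the groups that release sums exceed the group sizes with probability $o(1)$. We may therefore treat these groups as independent processes $\mathrm{PP}(\nu f)$ and $\mathrm{PP}(\nu'f)$.

### 3.3 A pilot density

Take the report of one main group and divide its level-$l_0$ entries by $\nu$. This gives estimates $\hat c_j$ of $c_j=\int e_jf\,d\mu$. The variables $\sqrt\nu(\hat c_j-c_j)$ are uniformly sub-exponential: their Poisson parts have bounded variance and bounded jumps, and $b_{l_0}\lesssim1$.

Let $\hat f$ be $\sum_j\hat c_je_j$ clipped to $[e^{-B},e^B]$, and put

$$g_0=\exp(P_{l_0}\log\hat f),\qquad h=\log(f/g_0).$$

Then $g_0\asymp1$, and $h=(\log f-P_{l_0}\log f)+P_{l_0}(\log f-\log\hat f)$. Apply (1) and (2), with Markov's inequality and a union bound. With probability $1-o(1)$, uniformly in $f$,

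$$\|h\|_2\le\lambda^{1/4}\sqrt{D/n},\qquad\|h\|_\infty\le\sqrt{D/n}\,\log^2n .\tag{4}$$

Call such a pilot *good*. On each cube of level $l_0$, a good $\log g_0$ is a polynomial within $O(D^{-s/d}\log^2n)$ of the Taylor polynomial of $\log f$. Their derivatives of order $i\le r$ thus differ by $O(D^{(i-s)/d}\log^2n)=o(1)$. Hence $g_0$, $h$, $f-g_0$ and $h/g_0$ are regular.

### 3.4 Decoding one half of the data

**Proposition 1.** *Fix a good pilot $g_0$. There is a decoder, depending on $g_0$ but not on $f$, that maps the reports of one main group and one extra group to a process within $o(1)$ of $\mathrm{PP}(\nu f)$ in total variation. The $o(1)$ is uniform in $f$ and $g_0$.*

*Proof.* Let $e$ collect the $e_j$ of levels $l_0,\dots,L$, and put

$$\theta=\sqrt\nu\int e\,h\,d\mu,\qquad g=g_0\exp(\theta\cdot e/\sqrt\nu)=\exp(P_L\log f).$$

By (2), $\mathrm{TV}(\mathrm{PP}(\nu f),\mathrm{PP}(\nu g))\lesssim A_L\to0$. We may therefore assume that the main group is $N\sim\mathrm{PP}(\nu g)$.

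Write $\theta_{[l]}$ for the block of $\theta$ at level $l$. By (1), (2) and (4),

$$|\theta_{[l]}|\lesssim\lambda^{1/4}A_l,\qquad|\theta_j|\lesssim\sqrt{D/p_l}\,\log^2n\quad(j\in J_l).\tag{5}$$

Divide the main report by $\sqrt\nu$. Using Lemma 3, complete each noise coordinate to $b_l$ times a Huber variable with parameter $H_l$. Then add an independent $G\sim\mathcal N(0,\mathrm{diag}(\eta_l))$. The result is $S+\xi+G$, where $S=\nu^{-1/2}\sum_{z\in N}e(z)$ and $\xi$ is the completed noise.

**Step 1: using the extra users.** A superscript $\circ$ denotes restriction to the levels $l<l^*$. Such vectors are padded with zeros when needed. If $l^*=l_0$, this step and all objects defined in it are omitted. Otherwise $s>d$. Define

$$\kappa'=\nu'/\nu\asymp\kappa,\qquad\rho=\kappa/\sqrt\lambda,\qquad \Sigma_w=\int e^\circ e^{\circ\top}w\,d\mu,\qquad\Omega=(\rho/\kappa')\,\Sigma_{1/g_0},$$

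$$\Gamma=(\rho-2\eta)\,\mathrm{Id}-\kappa'\Omega\Sigma_{g_0}\Omega-\eta\,\Omega^2 .\tag{6}$$

We have $\|\Omega\|\lesssim\lambda^{-1/2}$ and $\eta\asymp\kappa/\lambda$. Hence $\Gamma\succeq(\rho/2)\mathrm{Id}$ for large $n$.

Take the extra report, subtract $\nu'\int e^\circ g_0\,d\mu$, and divide by $\sqrt\nu$. Complete its noise to Huber noise $\xi'$ as above. Multiply by $\Omega$ and add an independent $W\sim\mathcal N(0,\Gamma)$. This gives

$$\tilde S+W+\rho\bar\theta+\Omega\xi',\qquad\bar\theta=\sqrt\nu\,\Sigma_{1/g_0}\int e^\circ(f-g_0)\,d\mu,\tag{7}$$

where $\tilde S$ is a centered Poisson sum with covariance $\kappa'\Omega\Sigma_f\Omega$. The decoder adds (7) to $S+\xi+G$.

We record three properties of (7).

*Normality.* After multiplication by $\Gamma^{-1/2}$, the jumps of $\tilde S$ have norm $O(\sqrt{p^*/m})$. Its covariance then has dimension $O(p^*)$ and operator norm $O(1)$. By Lemma 2, $\tilde S+W$ is Gaussian up to a total variation error of order

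$$p^*/\sqrt m\lesssim\big(m^{2d/s-1}n^{-d/s}\big)^{1/2}\to0,$$

because $1\le m\le n$ and $s>d$.

For positive semidefinite $\Sigma,\Sigma'$, the laws $\mathcal N(0,\mathrm{Id}+\Sigma)$ and $\mathcal N(0,\mathrm{Id}+\Sigma')$ are at distance $O(\|\Sigma-\Sigma'\|_{\rm HS})$. Replacing $\Sigma_f$ by $\Sigma_{g_0}$ therefore costs $O(\sqrt{p^*}\,\|f-g_0\|_\infty)$. This is $o(1)$ by (4), since $p^*D\lesssim n^{d/s}$. We may thus replace $\tilde S+W$ by $W'\sim\mathcal N(0,\Gamma+\kappa'\Omega\Sigma_{g_0}\Omega)$.

*Mean.* Let $P^\circ=P_{l^*-1}$. The vector $\bar\theta/\sqrt\nu$ lists the coefficients of $P^\circ\big(g_0^{-1}P^\circ(f-g_0)\big)$. Apply (2) to $f-g_0$, and use $(f-g_0)/g_0=h+O(h^2)$. This gives

$$\rho\,|\bar\theta-\theta^\circ|\lesssim\rho\big(A_{l^*}+\sqrt n\,\|h\|_\infty^2\big)\lesssim\lambda^{-1/2}+Dn^{-1/2}\log^4n\to0 .\tag{8}$$

*Decay.* The vector $\theta'=\Omega\theta^\circ$ also satisfies (5). Indeed, it lists the coefficients of $(\rho/\kappa')\sqrt\nu\,(P^\circ h)/g_0$ at levels below $l^*$. The coordinate bound and the bound at level $l_0$ follow from (1) and (4). For $l>l_0$, write $(P^\circ h)/g_0=h/g_0+O((p^*)^{-s/d})$ and apply (2) to $h/g_0$.

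In summary, up to $o(1)$ in total variation, the decoder holds

$$R=S+G+\zeta+\rho\bar\theta,\qquad\zeta=\xi+\Omega\xi'+W'.$$

The law of $G+\zeta$ is known to the decoder.

**Step 2: exact sufficiency under tilted noise.** Consider a reference model in which $N\sim\mathrm{PP}(\nu g_0)$ and one observes $R_0=S+G+\zeta$. Let $\mathcal K$ be the conditional law of $N$ given $R_0$. Since $G$ has a positive density, Bayes' formula defines $\mathcal K$ at every point. The decoder outputs a draw from $\mathcal K(R)$.

Now reweight the reference model proportionally to $\exp(\theta\cdot R_0)$. The weight is integrable, because (3) and (5) give $b_l|\theta_j|,\ b_l|\theta_j'|\le1/2$ for large $n$. It depends only on $R_0$, so $\mathcal K$ is still the conditional law of $N$. It also factorizes over the independent components:

- $N$ becomes $\mathrm{PP}(\nu g)$;
- $G$ and $W'$ are shifted by their covariances applied to $\theta$ and $\theta^\circ$;
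- $\xi_j$ and $\xi'_j$ are exponentially tilted by $\theta_j$ and $\theta'_j$.

Consequently, $\mathcal K$ maps the reweighted law $Q$ of $R_0$ *exactly* to $\mathrm{PP}(\nu g)$. It remains to compare $Q$ with the law of $R$.

**Step 3: comparing the two laws.** By Lemma 3, the tilted coordinates can be realized as $\xi_j+\eta_l\theta_j+\varrho_j$ and $\xi'_j+\eta\theta'_j+\varrho'_j$, where

$$\mathbb E\varrho_j^2\lesssim b_l^4e^{-cH_l}\theta_j^2,\qquad \mathbb E\varrho_j'^2\lesssim b_l^4e^{-cH_l}\theta_j'^2 .$$

On the levels $l<l^*$, the deterministic shifts add up to

$$\big(2\eta\,\mathrm{Id}+\Gamma+\kappa'\Omega\Sigma_{g_0}\Omega+\eta\Omega^2\big)\theta^\circ=\rho\,\theta^\circ,$$

by (6). Thus $Q$ is the law of $R+v$, where

$$v=(2\eta_l\theta_{[l]})_{l\ge l^*}+\rho(\theta^\circ-\bar\theta)+\varrho+\Omega\varrho' .$$

The pair $(\zeta,v)$ is independent of $(N,G)$. For $l<l^*$, we have $A_l=A_{l^*}H_l^{2s/d}$ and $b_l^2\le1/(\lambda A_{l^*})$. By (5) and (8),

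$$\mathbb E|v|^2\lesssim\lambda^{-3/2}\Big(\sum_{l\ge l^*}\omega_l^2+\sum_{l<l^*}H_l^{4s/d}e^{-cH_l}\Big)+o(1)\to0 .$$

The second sum is bounded because the $H_l$ form a geometric sequence.

By (1) and (3), Lemma 1 applies for large $n$. Conditioning on $(\zeta,v)$ gives $\mathrm{TV}(R,R+v)\lesssim\mathbb E|v|\to0$. ∎

### 3.5 Proof of Theorem 1(a)

Put $\nu_+=n/2+\sqrt n\log n$. Superpose an independent $\mathrm{PP}((\nu_+-\nu)g_0)$ on the output of Proposition 1. The result is within $o(1)+O(\|h\|_\infty\log n)=o(1)$ of $\mathrm{PP}(\nu_+f)$.

Build a pilot from the first main report. Use it to decode the second main and extra reports into a process $N_2$ in this way. The joint law of the first two reports and $N_2$ is then within $o(1)$ of a product law in which $N_2\sim\mathrm{PP}(\nu_+f)$.

Next, thin a copy of $N_2$ by the factor $\nu/\nu_+$, compute a fresh report from it, and build a new pilot. Use this pilot to decode the first main and extra reports into $N_1$. The pair $(N_1,N_2)$ is within $o(1)$ of two independent copies of $\mathrm{PP}(\nu_+f)$.

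Their union has at least $n$ points with probability $1-o(1)$. Output $n$ of these points, chosen uniformly and in random order. The law of the output is within $o(1)$ of $P_f^{\,n}$, uniformly in $f$. ∎

## 4 LOWER BOUNDS FOR ALL MECHANISMS

### 4.1 A family of randomized trials

Fix a smooth function $\varphi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Cut $[0,1]^d$ into $p$ equal cubes, and let $\varphi_j$ be the copy of $\varphi$ on cube $j$. Put

$$\chi_j(z)=t(2y-1)\varphi_j(x),\qquad f_\sigma=1+a\sum_j\sigma_j\chi_j,\qquad\sigma\in\{\pm1\}^p .$$

For a small constant $c_0\le 1/2$, we have $f_\sigma\in\mathcal F_{\rm RCT}$ whenever $a\le c_0p^{-s/d}$.

Draw $\sigma$ uniformly. Let $\mathcal D$ be the $n+m$ input records and $\mathcal D_n$ the first $n$ of them. Let $\mathcal D'$ be the output of any decoder. It is an $(\epsilon,\delta)$-DP function of $\mathcal D$, with $\delta=n^{-2}$. It suffices to bound from below

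$$\bar\Delta=\mathrm{TV}\big((\sigma,\mathcal D'),(\sigma,\mathcal D_n)\big).$$

### 4.2 The finest scale

**Proposition 2.** *Let $\epsilon=\beta\epsilon_\circ$ with $\beta>0$ fixed. For a suitable choice of $p$ and $a$, we have $\liminf\bar\Delta\ge c(\beta)>0$, where $c(\beta)\to1$ as $\beta\to0$.*

*Proof.* Fix $\alpha>0$. Take $a=\alpha/\sqrt n$ and the largest admissible $p$, so that $p\asymp\alpha^{-d/s}n\epsilon_\circ^2\to\infty$.

*The output is nearly independent of $\sigma$.* Flipping one sign changes the law of a record by at most $a/p$ in total variation. Viewed as a function of one record, the probability of an output event has oscillation at most $(e^\epsilon-1)$ times its infimum, plus $\delta$. Change the laws of the at most $2n$ records one at a time. The two output laws $Q,Q'$ then satisfy

$$Q(E)\le e^{x}\big(Q'(E)+2na\delta/p\big),\qquad x=2na(e^\epsilon-1)/p\to0,$$

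and the same holds with $Q,Q'$ exchanged.

For their densities, this gives $|q-q'|\le(e^x-1)(q+q')+w$, where $0\le w\le q+q'$ and $\int w\lesssim na\delta/p$. Hence

$$\int\frac{(q-q')^2}{q+q'}\lesssim x^2+na\delta/p .$$

This integral, averaged over the other signs, bounds the conditional mutual information $I(\sigma_j;\mathcal D'\mid\sigma_{-j})$. Since the signs are independent,

$$I(\sigma;\mathcal D')\lesssim px^2+na\delta\lesssim\beta^2\alpha^{2+d/s}+o(1).$$

By Pinsker's inequality, $(\sigma,\mathcal D')$ is within $C\beta\alpha^{1+d/(2s)}+o(1)$ of a product law.

*The real sample is not.* For a dataset of size $n$, put $S_j=\sum_i\chi_j(Z_i)$ and $\Psi=\sum_j\sigma_jS_j$. If the dataset is independent of $\sigma$, then

$$\mathbb P(\Psi>0)\le1/2,\qquad\mathbb P(\Psi>\sqrt\alpha\,|S|)\le1/\alpha .$$

Let $v=\frac12\int\varphi^2$. For the real sample, given $\sigma$, the statistic $\Psi$ is a sum of $n$ bounded i.i.d. terms with mean $av$ and second moment $v$. Also $\mathbb E|S|^2\le nv+(nav)^2/p\le2n$ for large $n$.

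The central limit theorem gives $\lim\mathbb P(\Psi>0)\ge1/2+c\alpha$ for $\alpha\le1$. Chebyshev's and Markov's inequalities give $\mathbb P(\Psi>\sqrt\alpha|S|)\ge1-C/\alpha$ for $\alpha\ge1$.

Therefore $\liminf\bar\Delta\ge c\alpha-C\beta\alpha^{1+d/(2s)}$ for $\alpha\le1$, which is positive for small $\alpha$. For $\alpha\ge1$ we get $\liminf\bar\Delta\ge1-C/\alpha-C\beta\alpha^{1+d/(2s)}$. This approaches $1$ on letting $\beta\to0$ and then $\alpha\to\infty$. ∎

### 4.3 The scale that extra users cannot cover

**Lemma 4.** *Let $Y_1,\dots,Y_N$ be independent bits, and let $O$ be an $(\epsilon,\delta)$-DP function of them, with $\epsilon\le1$. Let $\mathbb P_\otimes$ be the product of the laws of $Y$ and $O$. For every event $E$,*

$$\mathbb P\big((Y,O)\in E\big)\le e^{21N\epsilon^2}\,\mathbb P_\otimes(E)^{1/2}+4N\delta/\epsilon .$$

*Proof.* Let $q(\cdot\mid y_{\le i})$ be the conditional density of $O$. Let $E_i$ be the event that $q(O\mid Y_{<i},1)/q(O\mid Y_{<i},0)\in[e^{-2\epsilon},e^{2\epsilon}]$.

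The two conditional laws satisfy the $(\epsilon,\delta)$ inequalities. So each of the two sets where this ratio is out of range has probability at most $\delta/(1-e^{-\epsilon})$ under both laws. Thus $\mathbb P(E_i^c)\le4\delta/\epsilon$.

Put $\Lambda_i=q(O\mid Y_{\le i})/q(O\mid Y_{<i})$. The event $E_i$ is determined by $(O,Y_{<i})$, and on it

$$\mathbb E[\Lambda_i\mid O,Y_{<i}]\le1+(e^{2\epsilon}-1)^2\le e^{42\epsilon^2}.$$

The product $\Lambda=\prod\Lambda_i$ is $d\mathbb P/d\mathbb P_\otimes$. Successive conditioning gives $\mathbb E_\otimes[\Lambda^2\mathbf 1_{\cap E_i}]=\mathbb E[\Lambda\mathbf 1_{\cap E_i}]\le e^{42N\epsilon^2}$. Apply the Cauchy–Schwarz inequality. ∎

**Proposition 3.** *Let $s>d$ and $\kappa\to0$. Let $\epsilon=\beta\epsilon^*$ with $\beta>0$ fixed. For a suitable choice of $p$ and $a$, we have $\liminf\bar\Delta\ge c(\beta)>0$, where $c(\beta)\to1$ as $\beta\to0$.*

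*Proof.* Let $K=\max\{1,K_0\beta^2\}$, with a constant $K_0$ to be chosen. Take

$$p\asymp K(\kappa\sqrt n)^{d/s}=K\kappa n\epsilon^{*2},\qquad a=c_0p^{-s/d},\qquad k=\lfloor1/(100\epsilon^2)\rfloor .$$

Then $k\to\infty$ and $D\lesssim p=o(\sqrt n)$. Moreover,

$$na^2\lesssim p,\qquad kp\asymp K\beta^{-2}\kappa n=o(n),\qquad a\sqrt n\asymp K^{-s/d}/\kappa .\tag{9}$$

In particular $ka^2\to0$. For any dataset $\mathcal A$, define

$$V_j(\mathcal A)=\sum_{z\in\mathcal A}\log\frac{1+a\chi_j(z)}{1-a\chi_j(z)},\qquad\pi_{\mathcal A}(\sigma)=\prod_j\frac1{1+e^{-\sigma_jV_j(\mathcal A)}},\qquad\Phi(\mathcal A)=\log\pi_{\mathcal A}(\sigma).$$

Thus $\pi_{\mathcal D}$ is the posterior law of $\sigma$. We show that $\Phi$ is markedly smaller on synthetic data than on real data.

**Step 1: the output misses most log-odds.** With probability $1-o(1)$, every cube contains $k$ treated records with $\varphi_j(X)=1$. This follows from Chernoff's bound, since $k=o(n/p)$ and $n/p\gg\sqrt n$.

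Condition on $\sigma$ and on all features and treatments. Select $k$ such records in each cube, and condition also on the outcomes of the other records. The selected outcomes are $kp$ independent bits.

Each $V_j(\mathcal D)$ is now an affine function of a binomial variable with $k$ trials and success probability in $[1/4,3/4]$. Its slope is at least $4a$. Binomial atoms have mass $O(k^{-1/2})$. So for a small absolute constant $c_1$ and large $n$, any interval of length $2c_1a\sqrt k$ has probability at most $1/16$.

Let $E$ be the event that $|V_j(\mathcal D)-V_j(\mathcal D')|\le c_1a\sqrt k$ for at least half of the cubes. Then $\mathbb P_\otimes(E)\le2^p16^{-p/2}=2^{-p}$. By Lemma 4,

$$\mathbb P(E)\le e^{0.21p}2^{-p/2}+4kp\delta/\epsilon+o(1)\to0 .$$

**Step 2: the synthetic posterior is far from the real one.** By (9), $\mathbb E|V_j(\mathcal D)|\lesssim1$. Given $\sigma$, changing one record changes $\sum_j|V_j(\mathcal D)|$ by $O(a)$. The Efron–Stein inequality bounds its variance by $O(na^2)=O(p)$. Hence, with probability $1-o(1)$, at least $3p/4$ cubes have $|V_j(\mathcal D)|\le C$.

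Combining this with Step 1, at least $p/4$ cubes have both $|V_j(\mathcal D)|\le C$ and $|V_j(\mathcal D)-V_j(\mathcal D')|>c_1a\sqrt k$. On each of them, the two laws of $\sigma_j$ differ by at least $ca\sqrt k$ in total variation. Their Hellinger affinity is therefore at most $e^{-c'ka^2}$. Taking the product, with probability $1-o(1)$,

$$\sum_\sigma\sqrt{\pi_{\mathcal D}(\sigma)\pi_{\mathcal D'}(\sigma)}\le e^{-2\gamma},\qquad\gamma=c_2\,kpa^2 .$$

Here $c_2$ does not depend on $K$ or $\beta$, and $\gamma\to\infty$ by (9).

Given $(\mathcal D,\mathcal D')$, the law of $\sigma$ is $\pi_{\mathcal D}$. Markov's inequality for $\sqrt{\pi_{\mathcal D'}(\sigma)/\pi_{\mathcal D}(\sigma)}$ gives

$$\mathbb P\big(\Phi(\mathcal D')>\Phi(\mathcal D)-2\gamma\big)\le e^{-\gamma}+o(1)\to0 .$$

**Step 3: the extra users do not fill the gap.** The function $v\mapsto-\log(1+e^{-v})$ has bounded first and second derivatives. Given $\sigma$ and the earlier records, a new record therefore changes $\Phi$ by $O(a)$, with conditional mean $O(a^2)$. Thus $\Phi(\mathcal D)-\Phi(\mathcal D_n)$ is at most $Cma^2$ plus a martingale of variance $O(ma^2)$.

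By (9), $kp\gtrsim K_0m$. Choose $K_0$ so that $Cma^2\le\gamma/2$. The martingale is then $o(\gamma)$ in probability. Together with Step 2, this gives

$$\Phi(\mathcal D')\le\Phi(\mathcal D_n)-\gamma\quad\text{with probability }1-o(1).$$

Comparing distribution functions, we obtain

$$\bar\Delta\ge\sup_x\mathbb P\big(x<\Phi(\mathcal D_n)\le x+\gamma\big)-o(1).$$

By symmetry, the law of $\Phi(\mathcal D_n)$ does not depend on $\sigma$. Its variance is $O(na^2)$ by the Efron–Stein inequality. Put

$$\Theta=\frac{\gamma}{a\sqrt n}\asymp K^{1-s/d}\beta^{-2}.$$

By Chebyshev's inequality, the supremum is at least $1-C/\Theta^2$. By Chebyshev's inequality and the pigeonhole principle, it is also at least $c\min\{1,\Theta\}$. For fixed $\beta$, $\Theta$ is bounded below, and this lower bound tends to infinity as $\beta\to0$. ∎

### 4.4 Proof of Theorem 1(b)

Increasing $\epsilon$ only weakens the privacy constraint, so it suffices to treat $\epsilon=\beta\epsilon^*$. If $s\le d$, then $\epsilon^*=\epsilon_\circ$ and Proposition 2 applies.

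If $s>d$, every subsequence has a further subsequence along which $\kappa$ converges. If the limit is zero, Proposition 3 applies. Otherwise $\epsilon^*/\epsilon_\circ$ stays bounded and Proposition 2 applies. In each case, the bound is positive for fixed $\beta$ and tends to $1$ as $\beta\to0$. ∎

## 5 CONCLUSION

In smooth binary-outcome models with $s>d/2$, $s\ne d$ and at most $n$ extra users, one report of Laplace-noised sums can replace $n$ individual records whenever any $(\epsilon,n^{-2})$-private mechanism can. Theorem 1 gives the critical order of the budget for every such number of extra users.

The results have limits. At $s=d$, which includes the one-dimensional Lipschitz setting of [1], a factor $\log^{5/4}n$ remains between the two bounds. The upper bound needs a smooth feature density bounded away from zero, and we make no claim about the running time of the decoder. The lower bound concerns simulation of the whole sample, so a single task, such as attaining the optimal PEHE rate, may need a smaller budget.
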